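# A short martingale proof of the oracle inequalities for penalized projection estimators of the Aalen intensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the oracle inequality of Reynaud-Bouret (2006a) for penalized histogram estimators of a bounded Aalen intensity, in the aggregated case. The estimator, the data-driven penalty, the range $d>1$ of its constant and the conditions on the partitions are unchanged. Talagrand's inequality is replaced by the exponential martingale of the process and one Gaussian integral, and the number of jumps per individual need no longer be bounded. The printed bound needs one correction: its weight $L_m$ must be read as $1+L_m$, which only affects constants when the weights are bounded away from zero. We also give a short proof of the second theorem of that paper, on predictable models.

*Keywords:* counting processes; exponential martingale; model selection; multiplicative intensity model; oracle inequalities

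## 1. Introduction

### 1.1. The bibliographical context

Let $N$ be a counting process on $[0,1]$ whose compensator has the Aalen multiplicative form
$$\mathrm d\Lambda_t=Y_t\,s(t)\,\mathrm dt .$$
The predictable process $Y$ is observed together with $N$, and the deterministic function $s$ is to be estimated. Censored lifetimes, Markov transitions and Poisson processes are the standard examples (Andersen *et al.* 1993).

Reynaud-Bouret (2006a) estimates $s$ by penalized least squares. Her main result, Theorem 1, is an oracle inequality for histograms, valid as soon as the constant $d$ in the penalty exceeds 1. To reach every $d>1$, one needs a deviation bound for a chi-square statistic with almost exactly the Gaussian constants. She writes the square root of this statistic as the supremum of an empirical process and restricts the supremum to functions of small uniform norm. She then applies the sharp form of Talagrand's inequality due to Rio (2002). Her Theorem 2, on predictable models, rests on a separate concentration inequality (Reynaud-Bouret 2006b).

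We know of no other proof of these theorems, but there are neighbouring results. Baraud and Birgé (2009) select histograms by tests, for a Hellinger-type loss. Comte *et al.* (2011) treat least squares with covariates by chaining, for nested models and an unspecified numerical constant in the penalty. Sauvé (2009) and Cleynen and Lebarbier (2014) control chi-square statistics of histograms in settings where the cells are independent, which they are not here.

Our proof starts from the following observation. On the event where the count and the compensator of each cell are not too large, the vector of centred counts is sub-Gaussian *in every direction and at every scale*, with almost the right variance. Its Laplace transform can then be integrated against a Gaussian law, which gives the Gaussian chi-square bound at once. No empirical process theory, chaining or moment computation is needed.

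The devices involved are known. Normalizing one tail by the observed variation and the other by the predictable variation goes back to Barlow *et al.* (1986); see also Delyon (2009) and Fan *et al.* (2017). The Gaussian integration is the method of mixtures (see de la Peña *et al.* 2007), used as in Hsu *et al.* (2012). The model selection scheme is that of Birgé and Massart (2001), and our large event is a variant of Reynaud-Bouret's. For predictable models we use the hyperbolic cosine argument of Pinelis (1994); see also Kallenberg and Sztencel (1991). Our contribution is to combine these devices into short proofs, and we prove every concentration inequality that we use.

Section 2 deals with histograms and Section 3 with predictable models. The two sections are independent of each other. The oracle inequalities are proved in Section 4.

### 1.2. General tools

Throughout, $0\le Y\le A$ and $0\le s\le R$ for some positive constants $A$ and $R$. Put $M=N-\Lambda$ and
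$$\|f\|^2=\frac1A\int_0^1f^2Y\,\mathrm dt,\qquad \|f\|_{\det}^2=\frac1A\int_0^1f^2\,\mathbb E(Y)\,\mathrm dt,\qquad \nu(f)=\frac1A\int_0^1f\,\mathrm dM .$$
Thus $\|\cdot\|$ is the random norm, and all integrals are pathwise. The least-squares contrast is
$$\gamma(f)=\|f\|^2-\frac2A\int_0^1f\,\mathrm dN=\|s-f\|^2-\|s\|^2-2\nu(f).$$

Consider a finite family of linear spaces, called models, indexed by $m\in\mathcal M$. Let $\hat s_m$ minimize $\gamma$ on model $m$, and let $\hat m$ minimize $\gamma(\hat s_m)+\operatorname{pen}(m)$. The *penalized projection estimator* is $\tilde s=\hat s_{\hat m}$. By definition, for every $m$ and every $g$ in model $m$,
$$\|s-\tilde s\|^2\le\|s-g\|^2+\operatorname{pen}(m)-\operatorname{pen}(\hat m)+2\nu(\tilde s-g).\tag{1.1}$$

For histograms we need only one exponential formula: for every bounded deterministic function $g$,
$$\mathbb E\exp\Big(\int_0^1g\,\mathrm dN-\int_0^1(e^g-1)\,\mathrm d\Lambda\Big)\le1.\tag{1.2}$$
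Indeed, the same exponential $\mathcal E_t$, with integrals over $[0,t]$, satisfies $\mathrm d\mathcal E_t=\mathcal E_{t-}(e^{g(t)}-1)\,\mathrm dM_t$. It is a positive local martingale starting from 1, hence a supermartingale.

## 2. Histogram quasi-least-squares estimators

**Assumption 1.** *We have $A=n\ge2$ and $Y=Y^1+\dots+Y^n$, where the $Y^i$ are independent processes with values in $[0,1]$.*

This holds for the aggregated $n$-samples of Reynaud-Bouret (2006a, Assumption 2). She also assumes that each individual process has at most $K$ jumps, which we do not. Poisson processes and recurrent Markov transitions are therefore allowed.

### 2.1. The models

For an interval $I$, let $N_I$ be the number of jumps of $N$ in $I$, and set
$$a_I=\frac1n\int_IYs\,\mathrm dt,\qquad b_I=\frac1n\int_IY\,\mathrm dt,\qquad \alpha_I=\mathbb E\,a_I=\frac{\mathbb EN_I}{n},\qquad\beta_I=\mathbb E\,b_I .$$
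For a partition $m$ of $[0,1]$ into $|m|$ intervals, let $S_m$ be the span of the $\mathbb 1_I$, $I\in m$. The model $S'_m\subset S_m$ keeps only the intervals with $b_I\ge n^{-2}$. The estimator $\hat s_m$ equals $N_I/(nb_I)$ on each of these intervals, and zero elsewhere. We write $s'_m$ for the projection of $s$ on $S'_m$ for $\|\cdot\|$, and $s_m^{\det}$ for its projection on $S_m$ for $\|\cdot\|_{\det}$.

We fix a regular partition $\Gamma$ with all $\beta_I>0$, and put
$$R_\Gamma=\max_{I\in\Gamma}\frac{\alpha_I}{\beta_I}\le R,\qquad\tilde R_\Gamma=\max_{I\in\Gamma}\frac{N_I}{nb_I},$$
where a ratio with $b_I=0$ is read as zero.

### 2.2. Control of the chi-square statistic

The following proposition replaces Talagrand's inequality. It does not use independence.

**Proposition 1.** *Let $v>0$ and let $G$ be an event on which $\max(N_I,na_I)\le nv\beta_I$ for all $I\in\Gamma$. Let $S\subset S_\Gamma$ be a deterministic subspace of dimension $D\ge1$. Then, for all $x>0$,*
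$$\mathbb P\Big[G\cap\Big\{\sup_{f\in S,\ \|f\|_{\det}=1}\nu(f)>\sqrt{\frac vn}\,\big(\sqrt D+\sqrt{2x}\big)\Big\}\Big]\le e^{-x}.$$

**Proof.** Let $f=\sum_{I\in\Gamma}f_I\mathbb 1_I$ be deterministic. Put $g_I=\ln(1+f_I)$ if $f_I\ge0$, and $g_I=f_I$ otherwise. Since $\ln(1+z)\ge z-z^2/2$ for $z\ge0$ and $e^z-1\le z+z^2/2$ for $z\le0$, we have in both cases
$$g_IN_I-(e^{g_I}-1)\,na_I\ \ge\ f_I(N_I-na_I)-\tfrac12f_I^2\max(N_I,na_I).$$
Summing over $I$ and applying (1.2) gives
$$\mathbb E\big[\mathbb 1_G\,e^{n\nu(f)}\big]\le e^{nv\|f\|_{\det}^2/2}.$$

Let $(\phi_j)_{j\le D}$ be an orthonormal basis of $S$ for $\|\cdot\|_{\det}$, and let $W=\sqrt{n/v}\,(\nu(\phi_j))_{j\le D}$. The supremum in the statement is $\sqrt{v/n}\,|W|$, where $|\cdot|$ is the Euclidean norm. The last display says that $\mathbb E[\mathbb 1_Ge^{\theta\cdot W}]\le e^{|\theta|^2/2}$ for all $\theta\in\mathbb R^D$. Integrating in $\theta$ against the law $\mathcal N(0,u\,\mathrm{Id})$, with $0<u<1$, we get
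$$\mathbb E\big[\mathbb 1_G\,e^{u|W|^2/2}\big]\le(1-u)^{-D/2}.$$
Take $t=\sqrt{2x/D}$ and $1-u=(1+t)^{-2}$. Markov's inequality gives
$$\mathbb P\big[G\cap\{|W|>\sqrt D(1+t)\}\big]\le(1+t)^De^{-D(t+t^2/2)}\le e^{-Dt^2/2}=e^{-x}.\qquad\square$$

### 2.3. Oracle inequalities

**Theorem 1.** *Suppose that Assumption 1 holds; the bound $R$ on $s$ need not be known. Let $\mathcal M$ be a family of partitions whose intervals are unions of intervals of $\Gamma$. Assume that:*

(i) *$|\Gamma|\alpha_I\ge\mu>0$ and $|\Gamma|\beta_I\ge\rho>0$ for all $I\in\Gamma$;*

(ii) *the positive weights $L_m$ satisfy $\sum_{m\in\mathcal M}e^{-L_m|m|}\le\Sigma$;*

(iii) *$|\Gamma|\le n/\ln^2n$.*

*Let $d>1$ and*
$$\operatorname{pen}(m)=d\,\tilde R_\Gamma\frac{|m|}n\big(1+\sqrt{2L_m}\big)^2 .$$
*Then there are an event $\Omega(d)$ and positive continuous functions $C$ and $C''$ with the following properties. For all $\eta>0$,*
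$$\mathbb P[\Omega(d)^c]\le C''(d,R,\rho,\mu,\eta)\,n^{-\eta}.\tag{2.1}$$
*For all $\xi>0$, on $\Omega(d)$ and outside an event of probability at most $\Sigma e^{-\xi}$,*
$$\|s-\tilde s\|^2\le C(d)\Big[\min_{m\in\mathcal M}\Big\{\|s-s'_m\|^2+R_\Gamma\frac{|m|(1+L_m)}n\Big\}+R_\Gamma\frac\xi n\Big].\tag{2.2}$$

**Corollary 1.** *Under the same assumptions, there are positive continuous functions $H$ and $H'$ such that*
$$\mathbb E\|s-\tilde s\|_{\det}^2\le H(d)\min_{m\in\mathcal M}\Big\{\|s-s_m^{\det}\|_{\det}^2+R_\Gamma\frac{|m|(1+L_m)}n\Big\}+\frac{H'(d,R,\rho,\mu,\Sigma)}n .$$

**Remark.** The statements printed in Reynaud-Bouret (2006a) have $L_m$ in place of $1+L_m$. Her proof leads to $\operatorname{pen}(m)$ on the right-hand side, and so to $1+L_m$ as here. If all $L_m\ge\ell>0$, the printed form follows from $1+L_m\le(1+1/\ell)L_m$.

For arbitrarily small weights the printed form is false. Take uncensored standard exponential lifetimes, so that $s=1$, $R_\Gamma=1$, and (i) holds with $\mu=\rho=1/e$. Take $\mathcal M=\{\Gamma\}$ with $|\Gamma|=D$ fixed, $L_\Gamma=1/D$ and $\Sigma=\xi=1$. As $n\to\infty$, with probability tending to 1 we have $s'_\Gamma=s$ and
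$$n\|s-\tilde s\|^2=\sum_{I\in\Gamma}\frac{(N_I-na_I)^2}{nb_I}.$$
The martingale increments $N_I-na_I$ are uncorrelated, with variances $n\beta_I$. By the central limit theorem, the sum converges in law to $\chi^2_D$. The printed form would therefore bound $\chi_D^2$ by a constant independent of $D$ with probability at least $1-1/e$, which is impossible for large $D$.

## 3. Predictable models

We now drop Assumption 1 and use the following instead.

**Assumption 2.** *There is $c>0$ such that $Y_t\ge c$ whenever $Y_t\ne0$.*

### 3.1. The models

Let $(\varphi_\lambda)$ be a deterministic real orthonormal family in $\mathbb L^2([0,1],\mathrm dt)$. Put $h_\lambda=\varphi_\lambda\sqrt{A/Y}$ where $Y>0$, and $h_\lambda=0$ elsewhere. Each $m\in\mathcal M$ is now a finite non-empty set of indices, and its model is the span of the $h_\lambda$, $\lambda\in m$. Let $s_m$ be the projection of $s$ on this model for $\|\cdot\|$. On the event $\Omega_0=\{Y_t>0\text{ for all }t\in[0,1]\}$, the $h_\lambda$ are orthonormal for $\|\cdot\|$.

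### 3.2. Control of the chi-square statistic

The following is a counting process version of an inequality of Pinelis (1994), proved by his method.

**Proposition 2.** *Let $b,v>0$ and let $U$ be a predictable process in $\mathbb R^k$ with $|U_t|\le b$. Suppose that $|U_t|^2Y_ts(t)\le\psi(t)$, where $\psi$ is deterministic and $\int_0^1\psi\le v$. Then, for all $x>0$,*
$$\mathbb P\Big[\Big|\int_0^1U\,\mathrm dM\Big|>\sqrt{2vx}+\frac{bx}3\Big]\le2e^{-x}.$$

**Proof.** The function $F(z)=\cosh|z|$ is smooth. The eigenvalues of its Hessian, $\cosh|z|$ and $\sinh|z|/|z|$, are at most $F(z)$, and $F(z+h)\le F(z)e^{|h|}$. For $|h|<3$, Taylor's formula therefore gives
$$F(z+h)-F(z)-\nabla F(z)\cdot h\le F(z)|h|^2\int_0^1(1-u)e^{u|h|}\,\mathrm du\le\frac{F(z)|h|^2}{2(1-|h|/3)}.$$
Let $0<\theta<3/b$, $X_t=\theta\int_0^tU\,\mathrm dM$ and $\Delta_t=F(X_{t-}+\theta U_t)-F(X_{t-})$. Pathwise,
$$\mathrm dF(X_t)=\Delta_t\,\mathrm dM_t+\big(\Delta_t-\theta\nabla F(X_{t-})\cdot U_t\big)\,\mathrm d\Lambda_t .$$
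The last term is at most $k_\theta\psi(t)F(X_{t-})\,\mathrm dt$, where $k_\theta=\theta^2/[2(1-b\theta/3)]$.

Stop at the $j$th jump of $N$, so that $X$ is bounded, and take expectations. Gronwall's lemma, followed by Fatou's lemma as $j\to\infty$, yields $\mathbb EF(X_1)\le e^{k_\theta v}$. Since $F(z)\ge e^{|z|}/2$, Markov's inequality with $1/\theta=b/3+\sqrt{v/(2x)}$ gives the result. $\square$

### 3.3. Oracle inequality

**Theorem 2.** *Suppose that Assumption 2 holds and that the bound $R$ is known. Assume that:*

(i) *$\sum_{\lambda\in m}\varphi_\lambda^2\le\Phi|m|$ on $[0,1]$ for all $m\in\mathcal M$;*

(ii) *the positive weights $L_m$ satisfy $\sum_{m\in\mathcal M}|m|e^{-L_m}\le\Sigma$.*

*Let $d\ge1$ and*
$$\operatorname{pen}(m)=d\,\frac{|m|}A\Big[\sqrt R\big(1+3\sqrt{2L_m}\big)+\sqrt{\Phi/c}\;L_m\Big]^2 .$$
*Then*
$$\mathbb E\big(\|s-\tilde s\|^2\mathbb 1_{\Omega_0}\big)\le\min_{m\in\mathcal M}\big\{3\,\mathbb E\|s-s_m\|^2+4\operatorname{pen}(m)\big\}+\frac{256\,(R+\Phi/c)\,\Sigma}A .$$

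This contains Theorem 2 of Reynaud-Bouret (2006a), where $d>1$ and where (ii) has $|m|^2$ in place of $|m|$.

## 4. Proofs of the main results

**Proof of Theorem 1.** Put $q=d^{1/5}$ and $\delta=1-1/q$. Let $\Omega(d)$ be the event on which, for every $I\in\Gamma$, each of $N_I$, $na_I$ and $nb_I$ lies between $1/q$ and $q$ times its expectation.

*The oracle inequality.* Put $\sigma^2=q^2R_\Gamma/n$ and $w_m=\sqrt{|m|}\,(1+\sqrt{2L_m})$. On $\Omega(d)$:

- $\max(N_I,na_I)\le nqR_\Gamma\beta_I$ for all $I\in\Gamma$;
- $\|f\|_{\det}^2\le q\|f\|^2$ for all $f\in S_\Gamma$;
- $q^{-2}R_\Gamma\le\tilde R_\Gamma\le q^2R_\Gamma$, so that $q\sigma^2w_m^2\le\operatorname{pen}(m)\le d\sigma^2w_m^2$.

For each pair $(m,m')$, apply Proposition 1 with
$$G=\Omega(d),\qquad v=qR_\Gamma,\qquad S=S_m+S_{m'},\qquad x=L_m|m|+L_{m'}|m'|+2\xi .$$
Here $D\le|m|+|m'|$. By (ii), the union of the exceptional events has probability at most $\min(1,\Sigma^2e^{-2\xi})\le\Sigma e^{-\xi}$. On the rest of $\Omega(d)$,
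$$\nu(f)\le\sigma\|f\|\big(w_m+w_{m'}+2\sqrt\xi\big)\qquad\text{for all }m,m'\text{ and all }f\in S_m+S_{m'}.\tag{4.1}$$

Take any $m$, and set
$$h=\|s-s'_m\|+\sqrt{\operatorname{pen}(m)}+2\sigma\sqrt\xi,\qquad y=\|s-\tilde s\|+h .$$
Then $\|\tilde s-s'_m\|\le y$ and $\sigma(w_m+2\sqrt\xi)\le h$. By (1.1) with $g=s'_m$ and (4.1) with $m'=\hat m$,
$$(y-h)^2\le h^2-q\sigma^2w_{\hat m}^2+2y(\sigma w_{\hat m}+h)\le h^2+\frac{y^2}q+2yh .$$
Hence $\delta y\le4h$, and
$$\|s-\tilde s\|^2\le48\,\delta^{-2}\big(\|s-s'_m\|^2+\operatorname{pen}(m)+4\sigma^2\xi\big).$$
This holds for all $m$ simultaneously. Since $w_m^2\le3|m|(1+L_m)$, we obtain (2.2) with $C(d)=192\,d^2/\delta^2$.

*The probability of $\Omega(d)$.* This is a scalar Chernoff bound. Let $r=\max(1,R)$ and let $I$ be any interval. If $X$ is $na_I$ or $nb_I$, then $X$ is a sum of independent variables with values in $[0,r]$. As $e^z\le1+z+z^2$ for $|z|\le1$, we get $\ln\mathbb Ee^{tX}\le(t+rt^2)\,\mathbb EX$ for $|t|\le1/r$.

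For $N_I$, let $|\theta|\le1/(4r)$ and $t=e^{2\theta}-1$, so that $t\le2\theta+4\theta^2$ and $|t|\le3|\theta|$. By (1.2) and the Cauchy–Schwarz inequality, $\mathbb Ee^{\theta N_I}\le(\mathbb Ee^{tna_I})^{1/2}$. Thus, for each $X\in\{N_I,na_I,nb_I\}$,
$$\ln\mathbb Ee^{\theta X}\le(\theta+7r\theta^2)\,\mathbb EX\qquad\text{for }|\theta|\le1/(4r).\tag{4.2}$$
Taking $\theta=\pm\delta/(14r)$ gives $\mathbb P[|X-\mathbb EX|>\delta\,\mathbb EX]\le2e^{-\delta^2\mathbb EX/(28r)}$.

Now $[1-\delta,1+\delta]\subset[1/q,q]$. By (i) and (iii), $\mathbb EX\ge\min(\mu,\rho)\ln^2n$ for $I\in\Gamma$, and $|\Gamma|\le3n$. With $\kappa=\delta^2\min(\mu,\rho)/(28r)$, we conclude that
$$\mathbb P[\Omega(d)^c]\le18\,n\,e^{-\kappa\ln^2n}\le18\,e^{(1+\eta)^2/(4\kappa)}\,n^{-\eta},$$
which is (2.1). $\square$

**Proof of Corollary 1.** We follow the original deduction, with a moment bound in place of the bound on the number of jumps. Fix $m$ and let $g=s_m^{\det}$, so that $\mathbb E\|s-g\|^2=\|s-g\|_{\det}^2$. Since $g-\tilde s\in S_\Gamma$, on $\Omega(d)$ we have
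$$\|s-\tilde s\|_{\det}\le\|s-g\|_{\det}+\sqrt q\,\big(\|s-g\|+\|s-\tilde s\|\big).$$
Setting $g$ to zero on the intervals discarded from $S'_m$ shows that $\|s-s'_m\|^2\le\|s-g\|^2+3R^2/n$. Integrating the tail bound (2.2) in $\xi$ then gives
$$\mathbb E\big(\|s-\tilde s\|^2\mathbb 1_{\Omega(d)}\big)\le C(d)\Big[\|s-g\|_{\det}^2+R_\Gamma\frac{|m|(1+L_m)}n+\frac{3R^2+R\Sigma}n\Big].$$
These two displays bound the contribution of $\Omega(d)$ as required.

On the complement, use $0\le\tilde s\le nN_{[0,1]}$, which gives $\|s-\tilde s\|_{\det}^2\le R^2+n^2N_{[0,1]}^2$. By (4.2), $\mathbb Ee^{N_{[0,1]}/(4rn)}\le e$, so $\mathbb EN_{[0,1]}^4\le24e(4rn)^4$. The Cauchy–Schwarz inequality and (2.1) with $\eta=10$ bound this contribution by $1/n$ times a continuous function of $(d,R,\rho,\mu)$. $\square$

**Proof of Theorem 2.** Put
$$\chi_m^2=\sum_{\lambda\in m}\nu(h_\lambda)^2,\qquad T=\sum_{m\in\mathcal M}\big(4\chi_m^2-\operatorname{pen}(m)\big)_+ .$$
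Fix $m$. On $\Omega_0$, orthonormality and the Cauchy–Schwarz inequality give
$$\begin{aligned}2\nu(\tilde s-s_m)&\le\tfrac14\|\tilde s-s_m\|^2+4\chi_m^2+4\chi_{\hat m}^2\\&\le\tfrac12\|s-\tilde s\|^2+\tfrac12\|s-s_m\|^2+\operatorname{pen}(m)+\operatorname{pen}(\hat m)+2T.\end{aligned}$$
By (1.1), $\|s-\tilde s\|^2\le3\|s-s_m\|^2+4\operatorname{pen}(m)+4T$ on $\Omega_0$. We are left with $\mathbb ET$.

For each $m$, apply Proposition 2 to $U=(h_\lambda)_{\lambda\in m}/\sqrt{A|m|}$, with $b=\sqrt{\Phi/c}$, $\psi=R\sum_{\lambda\in m}\varphi_\lambda^2/|m|$ and $v=R$. Then $|\int_0^1U\,\mathrm dM|=\sqrt{A/|m|}\,\chi_m$. Let
$$p(x)=\sqrt{2Rx}+bx/3,\qquad V_m=\big(\sqrt{A/|m|}\,\chi_m-p(L_m)\big)_+ .$$
Since $p$ is subadditive, $\mathbb P[V_m>p(x)]\le2e^{-L_m-x}$ for all $x>0$. Therefore
$$\mathbb EV_m^2\le2e^{-L_m}\int_0^\infty p(x)^2e^{-x}\,\mathrm dx\le8(R+b^2)e^{-L_m}.$$
Finally, $4\chi_m^2\le8|m|\big(p(L_m)^2+V_m^2\big)/A$, while $\operatorname{pen}(m)\ge9|m|\,p(L_m)^2/A$. Hence
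$$\mathbb ET\le\frac8A\sum_{m\in\mathcal M}|m|\,\mathbb EV_m^2\le\frac{64(R+\Phi/c)\Sigma}A.\qquad\square$$
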